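# Optimal Cooperative Bandit Learning in Directed Networks with Arm-Access Constraints Is NEXP-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents that face a common stochastic bandit can lower their regret by sharing observations. In many systems, each agent can pull only some of the arms, and observations travel over one-way links. A basic goal is to express the best achievable regret through the access matrix and the communication digraph. We show that this is possible under either constraint alone and impossible under both. If links are bidirectional, or if all agents have the same arms, an explicit combinatorial quantity gives the minimax network regret at every horizon, up to logarithms and the square of the size $m$ of the largest local arm set. An elimination algorithm that does not know the topology attains it. On general strongly connected digraphs with $N$ agents, approximating the minimax regret within a factor $N^c$ is NEXP-complete, even for independent Bernoulli arms and $m=O(\log N)$. It follows, without any unproven assumption, that no formula of this kind exists for directed networks. Moreover, near-optimal protocols of polynomial size exist on all networks if and only if $\mathrm{NEXP}\subseteq\mathrm{P/poly}$.

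**Keywords:** multi-armed bandits, multi-agent, directed graphs, arm-access constraints, minimax regret, computational complexity

## 1 Introduction

In a stochastic multi-armed bandit (MAB), a learner repeatedly pulls one of finitely many arms and tries to earn nearly as much as the best arm would. For a single learner, the optimal regret has a simple expression, and simple index rules attain it up to constants [1], [2].

Much of this picture survives when several agents share the arms and communicate. Consensus methods [3], [4] and message passing [5] approach the centralized regret on undirected networks, and logarithmic regret is also achievable on directed ones [6]. In these works every agent can pull every arm.

A second line of work restricts each agent to a subset of the arms and compares it with its best accessible arm. Yang *et al.* [7] proved gap-dependent bounds in this model. Wang *et al.* [8] and Baek and Farias [9] exploited the fact that an arm is explored for free when it is optimal for somebody. Blanchard and Goyal [10] attained the minimax regret of the worst-off agent, up to logarithms, when observations are shared instantly.

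Makridis and Charalambous [11] combined arm-access constraints with directed communication, aiming to quantify how the two together shape learning. Their upper bound involves the number of agents that can pull each arm and an additive network constant. It comes with no lower bound. This leaves open which quantity governs the optimal regret and which algorithm attains it.

This paper answers both questions. The main contributions are as follows.

- We introduce the *effective generation mass* of an arm and a resulting index $\Psi$. We show that $\Psi$ characterizes the minimax regret at every horizon if links are bidirectional or access is homogeneous (Theorem 1).
- Our main result is that, when both constraints are present, the minimax regret is NEXP-complete to approximate within a polynomial factor (Theorem 2). Hardness persists over an infinite horizon with a known minimum gap.
- We deduce unconditionally that no explicit formula approximates the optimal regret on directed networks. We also identify the exact assumption under which efficient protocols must be polynomially suboptimal (Corollary 1).

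Decentralized decision problems are known to be intractable in general [12]. In particular, decentralized Markov decision processes are NEXP-hard to solve [13] and to approximate [14]. Those reductions write a computation into the dynamics, the prior or a joint reward. None of these is available here: arms are independent and stateless, agents never affect one another's rewards, and the means are chosen by an unrestricted adversary. The input says only who can pull what and who hears whom. The main difficulty is to make this structure force the adversary to act as the verifier of a two-prover proof system [15].

## 2 Preliminaries

### 2.1 Mathematical Notation

Subscripts denote agents and superscripts denote arms. We write $\mathrm{TV}$ for total variation distance and $\mathrm{kl}$ for the Bernoulli relative entropy, and we use
$$\mathrm{kl}(a,b)\le \tfrac{16}{3}(a-b)^2,\qquad a,b\in[\tfrac14,\tfrac34]. \tag{1}$$
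The classes NEXP (nondeterministic exponential time), MA (Merlin–Arthur) and P/poly (polynomial-size circuits) are as in [16]. The nondeterministic time hierarchy theorem gives $\mathrm{NP}\ne\mathrm{NEXP}$. Constants hidden by $O(\cdot)$ are absolute.

### 2.2 Network Model

There are $N\ge2$ agents on a digraph $\mathcal G$. Let $d(j,i)$ be the length of a shortest directed path from $j$ to $i$. The arm set $\mathcal K$ has $K$ elements, and the access matrix $C$ assigns a nonempty set $\mathcal K_i\subseteq\mathcal K$ to agent $i$. We call $\mathcal N=(\mathcal G,C)$ a *network* and put $m=\max_i|\mathcal K_i|$.

**Assumption 1.** *The digraph is strongly connected, and every arm is accessible to some agent.*

The *asymmetry* of the network is $\kappa=\max_{i\ne j}d(i,j)/d(j,i)$. Bidirectional links give $\kappa=1$.

### 2.3 Problem Formulation

At round $t$, agent $i$ pulls an arm $a_i(t)\in\mathcal K_i$ and receives $X_i^{a_i(t)}(t)$. The variables $X_i^k(t)$ are independent and Bernoulli with unknown means $\mu^k$. This covers all rewards in $[0,1]$, since such a reward can be replaced by a coin with the same mean.

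Messages are unrestricted and cross one edge per round. Thus the action and reward of agent $j$ at round $s$ are *visible at* $(i,t)$ if $s<t$ and $s+d(j,i)\le t$. Visibility is transitive. A *protocol* chooses $a_i(t)$ from the visible pulls and a public random seed. It may be tailored to the network and the horizon.

With $\mu_i^\star=\max_{k\in\mathcal K_i}\mu^k$, the individual, network and minimax regrets are
$$R_i(T;\mu)=\mathbb E\sum_{t=1}^T\big(\mu_i^\star-\mu^{a_i(t)}\big),\qquad R=\sum_iR_i,\qquad R^\star(\mathcal N,T)=\inf_{\text{protocols}}\ \sup_{\mu\in[0,1]^K}R(T;\mu).$$
We write $\mathcal M_\Delta$ for the set of mean vectors whose distinct entries differ by at least $\Delta$.

### 2.4 Effective Generation Mass

The generation mass of [11] counts all agents that can pull an arm. However, an agent with a much better alternative pays for each such pull, and a distant agent reports too late. We therefore count only nearby agents for which the arm is among the best. The first of these distinctions also appears in [10].

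A *grading* is a map $\sigma:\mathcal K\to\{0,\dots,L\}$. Let $\mathrm{top}_j(\sigma)$ be the set of arms of highest grade in $\mathcal K_j$. The *effective generation mass* is
$$g_i^k(\sigma,t)=\big|\{j:\ d(j,i)<t,\ k\in\mathrm{top}_j(\sigma)\}\big|.$$
Agent $i$ is *starved at* $(L,\sigma,t)$ if $|\mathrm{top}_i(\sigma)|\ge2$ and $t\,g_i^k(\sigma,t)\le L^2$ for some $k\in\mathrm{top}_i(\sigma)$. Define
$$\Psi(\mathcal N,T)=\max_{1\le t\le T,\ 1\le L\le NT,\ \sigma}\ \frac tL\,\big|\{i:\ i\text{ is starved at }(L,\sigma,t)\}\big|, \tag{2}$$
where $t$ and $L$ are integers. Taking $t=L=1$ and a constant grading shows that $\Psi$ is at least the number of agents with two or more arms. We assume that there is such an agent, since otherwise $R^\star=\Psi=0$.

## 3 Algorithm Development

Our algorithm, A2C-SE, is a variant of cooperative successive elimination [5], [7]. Its threshold relaxes over time. An agent that discards an arm early has then collected enough samples to serve later agents whose gaps are slightly smaller. Put
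$$\iota=2\ln(2NmT),\qquad \lambda(t)=3+5\log_2(T/t),\qquad \Lambda=\lambda(1)+2.$$

**Algorithm 1 (A2C-SE, agent $i$).** Place the arms of $\mathcal K_i$ in a queue. At each round $t$:

1. For each $k\in\mathcal K_i$, compute the number $\nu_i^k(t)$ and average reward $\hat\mu_i^k(t)$ of its visible pulls.
2. Unless this would empty the queue, remove every arm $k$ for which some $k'\in\mathcal K_i$ satisfies, with both counts positive,
$$\hat\mu_i^{k'}(t)-\hat\mu_i^k(t)\ge\lambda(t)\sqrt{\iota/\min\{\nu_i^k(t),\nu_i^{k'}(t)\}}.$$
3. Pull the first arm of the queue and move it to the back. Forward all new observations.

## 4 Analysis

### 4.1 Regret Analysis of A2C-SE

**Lemma 1** (Upper bound). *On every network and for every $\mu$, A2C-SE has $R(T;\mu)=O\big(m\log^6(2NmT)\big)\,\Psi(\mathcal N,T)$.*

*Proof.* Listed chronologically, the rewards of arm $k$ visible at $(i,t)$ form an initial segment of an i.i.d. sequence. By Hoeffding's inequality and a union bound over $i,t,k$ and the count,
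$$|\hat\mu_i^k(t)-\mu^k|\le\sqrt{\iota/\nu_i^k(t)}$$
holds throughout with probability at least $1-1/(NT)$. We work on this event, whose complement costs at most $1$. If agent $j$ removes arm $k$ at round $s$, then
$$\mu_j^\star-\mu^k\ge(\lambda(s)-2)\sqrt{\iota/\nu_j^k(s)}>0. \tag{3}$$
In particular, optimal arms stay in the queue.

Let $M=16m\Lambda^2\iota$. Suppose that at round $t\ge M$ agent $i$ pulls an arm $k$ with gap $\gamma=\mu_i^\star-\mu^k>0$. Let $k^\star$ be optimal for $i$, and let $k'\in\{k,k^\star\}$ have the smaller count, $\nu=\nu_i^{k'}(t)$. Since $k$ was not removed,
$$\nu\gamma^2\le(\lambda(t)+2)^2\iota. \tag{4}$$

Call $j$ a *supplier* if $k'\in\mathcal K_j$, $d(j,i)\le t/2$ and $\mu_j^\star<\mu_i^\star+\gamma/\Lambda$. If a supplier removed $k'$ at a round $s\le t/2$, we would have $\nu_j^{k'}(s)\le\nu$ and $\lambda(s)\ge\lambda(t)+5$. Then (3) and (4) would give
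$$\mu_j^\star-\mu^{k'}\ge\gamma\,\frac{\lambda(t)+3}{\lambda(t)+2}\ge\gamma+\frac\gamma\Lambda,$$
which is impossible because $\mu^{k'}\ge\mu_i^\star-\gamma$. Hence each supplier contributes at least $\lfloor t/(2m)\rfloor\ge t/(4m)$ pulls to $\nu$. By (4), there are at most $M/(4t\gamma^2)$ suppliers.

Now fix a power of two $L\le NT$, and consider the agents whose gap at round $t$ lies in $(1/(2L),1/L]$. Draw $U$ uniformly from $[0,1)$ and set $\sigma(k)=\lfloor L\mu^k/2+U\rfloor$. This grades the means by a randomly shifted grid of spacing $2/L$.

For such an agent $i$, a grid point falls in $(\mu_i^\star,\mu_i^\star+\gamma/\Lambda]$ with probability $L\gamma/(2\Lambda)\ge1/(4\Lambda)$. Suppose it does. Then $k,k^\star\in\mathrm{top}_i(\sigma)$, because $\gamma+\gamma/\Lambda\le2/L$. Moreover, with $t'=\lfloor t/M\rfloor$, every agent counted in $g_i^{k'}(\sigma,t')$ is a supplier. Therefore $t'g_i^{k'}(\sigma,t')\le1/(4\gamma^2)\le L^2$, and $i$ is starved at $(L,\sigma,t')$.

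At most $L\Psi/t'$ agents are starved for any $\sigma$. Averaging over $U$, the agents under consideration number at most $4\Lambda L\Psi/t'$, so their regret in round $t$ is at most $8\Lambda M\Psi/t$. Summing over $t$ and $L$ gives the stated order. The remaining gaps are below $1/(NT)$ and cost at most $1$. The rounds $t<M$ cost at most $M\Psi$. ∎

### 4.2 Minimax Lower Bound

Both lower bounds in this paper use the following form of Le Cam's two-point argument.

**Lemma 2** (Two-point bound). *Let $\mu_+$ and $\mu_-$ differ only at $k\in\mathcal K_i$, where they equal $p\pm\epsilon\in[\frac14,\frac34]$. Suppose the best other arm of agent $i$ has mean $p$. Let $\nu$ be the number of pulls of $k$ visible at $(i,t)$. If the sign is uniformly random, every protocol satisfies*
$$\mathbb E R_i(t;\mu)\ge\frac{\epsilon t}{2}\Big(\frac34-11\epsilon^2\,\mathbb E\nu\Big).$$

*Proof.* Let $P_\pm$ be the laws of the seed and the pulls visible at $(i,t)$. These determine $a_i(s)$ for all $s\le t$. Each such round costs at least
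$$\tfrac\epsilon2\big(P_+[a_i(s)\ne k]+P_-[a_i(s)=k]\big)\ge\tfrac\epsilon2\big(1-\mathrm{TV}(P_+,P_-)\big).$$
Since visibility is transitive, the chain rule and (1) bound the two relative entropies by $\frac{64}3\epsilon^2\,\mathbb E_\pm\nu$. Averaging Pinsker's inequality over both directions gives $\mathrm{TV}^2\le11\epsilon^2\,\mathbb E\nu$. Finally, $\mathrm{TV}\le\frac14+\mathrm{TV}^2$. ∎

**Theorem 1.** *For every network and horizon,*
$$\frac{\Psi(\mathcal N,T)}{400\,m\kappa}\le R^\star(\mathcal N,T)\le O\big(m\log^6(2NmT)\big)\,\Psi(\mathcal N,T),$$
*and A2C-SE attains the upper bound. If all agents have the same arms, $\kappa$ can be replaced by $1$.*

*Proof.* The upper bound is Lemma 1. For the lower bound, fix $(L,\sigma,t)$ attaining (2). Let $I$ be the set of starved agents, and let the arm $k(i)$ witness that $i$ is starved. Put $\epsilon=1/(16L)$ and $t'=\lceil t/(\kappa+1)\rceil$. Draw
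$$\mu^k=\tfrac38+\epsilon\,(4\sigma(k)+\xi^k),$$
where the $\xi^k$ are independent, equal $\pm1$ with probability $1/(2m)$ each, and are zero otherwise. Let $\rho$ be the expected network regret of a given protocol under this prior.

Call a pull of $k$ by $j$ *costly* if $k\notin\mathrm{top}_j(\sigma)$. Each costly pull incurs regret at least $2\epsilon$. Let $A_i$ count the costly pulls of $k(i)$ visible at $(i,t')$. At most $L^2$ other pulls of $k(i)$ are visible there.

With probability at least $1/(em)$, arm $k(i)$ is the only arm of $\mathrm{top}_i(\sigma)$ with $\xi^k\ne0$. On this event Lemma 2 applies, conditionally on the other means. As $11\epsilon^2L^2<\frac14$, we obtain
$$\rho\ge\sum_{i\in I}\frac{\epsilon t'}2\Big(\frac1{2em}-11\epsilon^2\,\mathbb EA_i\Big). \tag{5}$$

Suppose a pull of $k$ by $j$ is counted in both $A_i$ and $A_{i'}$. Then
$$d(i',i)\le\kappa\,d(j,i')+d(j,i)\le(\kappa+1)(t'-1)<t,$$
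so $i'$ is counted in $g_i^k(\sigma,t)\le L^2/t$. Each costly pull is thus counted at most $L^2/t$ times, which gives $\sum_i\mathbb EA_i\le L^2\rho/(2\epsilon t)$. Substituting in (5),
$$\Big(1+\frac{11}{1024}\Big)\rho\ge\frac{t'|I|}{64\,e\,mL}.$$
The bound follows from $t'\ge t/(2\kappa)$. If all agents have the same arms, then $A_i=0$ and we may take $t'=t$. ∎

**Remark 1.** On a bidirectional network, the agents that benefit from a sample can also hear one another, so they could have produced it themselves. Over one-way links, a single costly sample may serve many agents that cannot help one another. Upstream agents must then decide which sacrifice is needed without being told.

## 5 Analysis of General Directed Networks

We fix an NEXP-complete language $\mathcal L$ and an input $\varphi$, and construct a network in polynomial time. Let $n$ be the least power of two that exceeds both $|\varphi|$ and a sufficiently large constant. Put $q=n^4$ and $\mathcal Z=\mathbb F_2^{\log_2q}$.

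The idea is as follows. The network contains many *clients*, which obtain cheap samples from *guards* unless the means spell out a particular local pattern. To harm many clients, the adversary must make the means encode a pair of questions in a game, together with an encrypted name $z\in\mathcal Z$ of the arm that the clients need. Upstream *helpers* can afford to sample one such arm, but not all $q$. They can decrypt $z$ only if two groups of *readers*, which cannot hear each other in time, win the game.

### 5.1 Games, Records and Tests

The two lemmas of this subsection adapt standard tools. The use of uniformly distributed answers is in the spirit of Feige and Kilian [17].

**Lemma 3** (Game). *There is a constant $\theta<1$ with the following property. For $r=O(\log n)$, a polynomial-time sampler maps $\varphi$ and random bits $\omega$ to questions $x,y$ and a map $\pi:\mathcal B\to\mathcal A$, where $|\mathcal A|=3^r$ and $|\mathcal B|=6^r$, such that:*

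1. *If $\varphi\in\mathcal L$, there is a random pair of functions $(f,f')$ such that, for every $\omega$, always $\pi(f'(y))=f(x)$, and $f(x)$ and $f'(y)$ are uniform on $\mathcal A$ and $\mathcal B$.*
2. *If $\varphi\notin\mathcal L$, all functions $f,f'$ satisfy $\mathbb P_\omega[\pi(f'(y))=f(x)]\le\theta^r$.*

*Proof.* The language $\mathcal L$ has a polynomial-time randomized verifier that nonadaptively reads $O(1)$ bits of an exponentially long proof, with completeness $1$ and soundness $1/2$ [16, Ch. 11]. Write each of its checks as a constant-size 3-CNF with private auxiliary variables. Apply the textbook reduction to 3-coloring, with one palette triangle, one triangle per variable and one gadget per clause.

Sample a check, and then a uniform edge of its constant-size subgraph, including the palette and the variable triangles. If $\varphi\in\mathcal L$, the whole graph is 3-colorable. Otherwise, under every coloring, the sampled edge is monochromatic with probability bounded away from zero.

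Let $y$ be the edge and $x$ a random endpoint. An answer to $y$ is an ordered pair of distinct colors, and $\pi$ selects the color of $x$. Repeat this game $r$ times in parallel. Raz's theorem [18] states that, for constant answer sets and value bounded away from one, the repeated value decays exponentially in $r$. This gives item 2. For item 1, use a proper coloring and permute its colors uniformly and independently in each coordinate. ∎

Let $\tau$ be a constant, fixed below. A *scenario* consists of the bits $\omega$, a *secret* $z\in\mathcal Z$, and *shares* $s_{e,1},\dots,s_{e,\tau}\in\mathcal Z$ for every $e$ in the disjoint union of $\mathcal A$ and $\mathcal B$. Its *keys* and *ciphertexts* are
$$s_e=\sum_{l=1}^\tau s_{e,l},\qquad \chi_b=z+s_b+s_{\pi(b)}\quad(b\in\mathcal B). \tag{6}$$
This is a form of conditional disclosure of secrets [19].

Let $\mathrm{Had}$ be the Hadamard code on $\mathcal Z$, which has length $q$ and relative distance $1/2$. Let $\mathrm{Enc}$ be a polynomial-time binary linear code of relative distance at least $1/4$, such as Reed–Solomon concatenated with Hadamard. The *record* of a scenario is the binary string with five segments
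$$W_1=\mathrm{Enc}(x),\quad W_2=\mathrm{Enc}(y),\quad W_3=(\mathrm{Had}(s_{a,l}))_{a\in\mathcal A,\,l},\quad W_4=(\mathrm{Had}(s_{b,l}))_{b\in\mathcal B,\,l},\quad W_5=\mathrm{Enc}(\omega,\chi).$$

**Lemma 4** (Tests). *For each $\eta>0$ there is an integer $c_\eta\ge1$, depending only on $\eta$, with the following property. In polynomial time one can construct, for every $z$, a list of $J$ tests. Each test is a predicate on between $1$ and $c_\eta\log_2q$ Boolean variables, which are record bits or auxiliary bits, and:*

1. *Every record with secret $z$ extends, in polynomial time, to an assignment passing all tests for $z$.*
2. *If an assignment passes more than $J/q^2$ tests for $z$, it differs from some record with secret $z$ in at most an $\eta$ fraction of each segment.*

*Proof.* We use assignment testers [20, Cor. 9.3]; see also [21]. These convert a circuit, in polynomial time, into predicates on $O(1)$ input or auxiliary bits. Satisfying inputs extend efficiently to assignments passing every predicate. An assignment whose input part is at relative distance $\zeta$ from the satisfying inputs fails at least a $\gamma_0\zeta$ fraction, where $\gamma_0>0$ is absolute.

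A polynomial-size circuit recognizes the records with secret $z$. Repeat its input bits so that the five segments have equal length, and let it check that copies agree. Apply the assignment tester, and then identify the copies again. An assignment that violates the conclusion of item 2 fails at least a $\gamma_0\eta/5$ fraction of the predicates.

Take as tests the conjunctions of predicates along all walks of length $O_\eta(\log q)$ in a suitable constant-degree expander. A walk of length $\ell$ stays in a set of density $p$ with probability at most $(p+\lambda)^\ell$, where $\lambda$ bounds the nontrivial normalized eigenvalues [22, Thm. 3.6]. Such an assignment therefore passes at most a $1/(2q^2)$ fraction of the tests. Finally, repeat each list cyclically up to the length $J$ of the longest. This at most doubles the fraction. ∎

We now fix the constants in order. Choose an integer $c_0$ with $\theta^{c_0}\le2^{-80}$, and set $\tau=3c_0+20$ and $\eta=1/(80\tau)$. Then put
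$$Q=q^{c_\eta+1},\qquad r=c_0\log_2Q,\qquad H=Q^{2\tau},\qquad \Delta=\frac1{16\sqrt H}.$$
Thus $Q\ge q^2$ and $\theta^r\le Q^{-80}$, and there are at most $Q^{\tau-19}$ keys. The horizon will be $H$.

### 5.2 Construction of the Network

The arms are an *outside arm* $\star$, one *target* for each $z\in\mathcal Z$, and two *rails* $(u,0)$ and $(u,1)$ for every record or auxiliary bit $u$.

A *sensor* is an agent with a single arm. There are $Q^8$ sensors for each rail and one for each target. By the sensors of a segment we mean those of the rails of its bits.

The network has $J$ *modules*. A *type* of module $j$ is a pair $(z,\alpha)$, where $\alpha$ is a passing assignment to the variables of the $j$th test for $z$. Indexing by passing local assignments follows [23]. A module has at most $Q$ types, and it contains $B=q\sqrt H/Q^{10}$ *cells* of each type. Its agents are as follows.

| Agent | Number | Arms | In-neighbors |
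|---|---|---|---|
| Reader of $W_3$ | one per rail of $W_3$ | that rail, $\star$ | sensors of $W_1$ |
| Reader of $W_4$ | one per rail of $W_4$ | that rail, $\star$ | sensors of $W_2$ |
| Helper | $n^3Q^4$ per target $z$ | $z$, $\star$ | sensors of $W_1,W_2,W_5$; readers of the module |
| Guard | in each cell of type $(z,\alpha)$, a team of $Q^8$ per variable $u$ of $\alpha$ | $z$, $(u,\alpha_u)$ | all sensors |
| Client | $Q^{10}$ in each cell of type $(z,\alpha)$ | $z$, and $(u,1-\alpha_u)$ for all $u$ in $\alpha$ | all sensors; helpers of the module; guards of the cell |

Next, add $n/\Delta^2$ single-arm *remote agents* for every arm. Finally, add a directed path of $H-1$ *relay agents* whose only arm is $\star$. Every other agent has an edge to the start of this path and an edge from its end.

The digraph is now strongly connected. A route through the relay has length $H$, so during the first $H$ rounds the relay delivers only its own samples of $\star$ to the other agents.

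Each type has $q\sqrt H$ clients. Each module has at most $\sqrt H$ readers, at most $Q^5\le\sqrt H$ helpers, and at most $Q\cdot B\cdot nQ^8\le\sqrt H$ guards. Moreover, $n\le N\le n^{O(1)}$ and $m=O(\log n)\le n$.

### 5.3 A Winning Strategy Gives Low Regret

**Lemma 5.** *If $\varphi\in\mathcal L$, one protocol has regret $O(n^3JH)$ at horizon $H$ for every $\mu\in[0,1]^K$, and at every horizon for every $\mu\in\mathcal M_\Delta$.*

*Proof.* Split the first $H$ rounds into three phases of length $t_0=H/Q^4$ and a fourth phase. An agent without an instruction in a phase runs a fresh copy of MOSS on its own rewards. In $t$ rounds this costs $O(\sqrt{|\mathcal K_i|t})$ in expectation [2]. Put $\delta=\sqrt{n/t_0}$. A bit $u$ is *read* as the index of its rail with the larger estimated mean, and strings are decoded to a nearest codeword.

*Phase 1.* No instructions are given. Let $\hat\mu^k$ be the average reward of the sensors of $k$ in this phase. Reading and decoding $W_1,W_2,W_5$ from these estimates gives $\hat x,\hat y,\hat\chi$.

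*Phase 2.* The seed supplies $n$ independent copies $(f_l,f_l')$ of the pair in Lemma 3. Let $a_l=f_l(\hat x)$ and $b_l=f'_l(\hat y)$. The readers attached to the shares of these keys pull their rails throughout the phase.

*Phase 3.* The helpers of each module read and decode those shares from their readers' averages, obtaining keys $\hat s_{a_l},\hat s_{b_l}$. Let $\hat z$ be the most frequent value of $\hat\chi_{b_l}+\hat s_{b_l}+\hat s_{a_l}$. The helpers of target $\hat z$ pull it throughout the phase, producing $n^3H$ samples. Separately, a guard team with arms $z$ and $(u,\alpha_u)$ pulls $z$ throughout the phase if $\hat\mu^{(u,\alpha_u)}\le\hat\mu^z+6\delta$.

*Phase 4.* A client with target $z$ estimates its rails by $\hat\mu$ and applies the first rule that fits.

- (a) If a guard team of its cell was instructed to pull $z$, it estimates $z$ from that batch and commits to its empirically best arm.
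- (b) If one of its rails has an estimate above $\hat\mu^z+2\delta$, it commits to its empirically best rail.
- (c) If $z=\hat z$, it estimates $z$ from the helpers' batch and commits to its empirically best arm.
- (d) Otherwise it has no instruction.

*Accuracy.* Each average above is an average of a fixed set of variables $X_i^k(t)$, and is defined whether or not the corresponding pulls are made. There are polynomially many such sets. Except with probability $n^{O(1)}e^{-2n}$, every average of $\nu$ variables among them has error at most $\sqrt{n/\nu}$. Assume this holds. Then all errors are at most $\delta$. Rail sensors and guard batches have error at most $\delta'=\sqrt{n/H}/Q^2$, and helper batches have error at most $1/(n\sqrt H)$.

Call a type $(z,\alpha)$ *live* if $\mu^{(u,\alpha_u)}>\mu^{(u,1-\alpha_u)}+2\delta$ for all its variables $u$. A module has at most one live type per target. Call $z$ *heavy* if more than $J/q^2$ modules have a live type with target $z$.

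*Clients of types that are not live use rule (a) or (b).* Let $u$ violate the defining inequality. If the team for $u$ was not instructed to pull $z$, then
$$\hat\mu^{(u,1-\alpha_u)}\ge\hat\mu^{(u,\alpha_u)}-4\delta>\hat\mu^z+2\delta,$$
so the condition of (b) holds. Note that under (b), arm $z$ is indeed suboptimal.

*If $z$ is heavy, every module finds $\hat z=z$ with high probability.* Fix a module. Let $\hat v$ be the assignment obtained by reading $W_3,W_4$ from the Phase 2 variables $X_i^k(t)$ of its readers, and all other bits from $\hat\mu$. Then $\hat v$ is independent of the seed and agrees with every live type. By Lemma 4, it is $\eta$-close in each segment to a record with secret $z$.

Since $\eta<1/8$, the values $\hat x,\hat y,\hat\chi$ are those of this record. In each of $W_3$ and $W_4$, at most a $4\eta$ fraction of the Hadamard blocks decode incorrectly. Hence at most a $4\eta\tau=1/20$ fraction of the keys do. The answers $a_l$ and $b_l$ are uniform and satisfy $\pi(b_l)=a_l$. By (6), each repetition independently returns $z$ with probability at least $9/10$. So $\hat z=z$ except with probability $e^{-n/4}$.

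*Regret.* All failure events together contribute $o(1)$. Outside them, the costs in one module are as follows.

- The MOSS runs of readers, helpers and guards cost $O(\sqrt H)$ each, and $O(H)$ in total.
- At most $4\tau nq$ readers are instructed. They cost at most $4\tau nq\,t_0=O(H)$.
- Each instructed guard costs at most $8\delta t_0\le8\sqrt H$, for a total of $O(H)$.
- The instructed helpers cost at most $n^3H$.
- A client pays $O(\sqrt{mt_0})$ in Phases 1–3, and at most $2\delta'H$ under rule (a) or (b). Both are $O(\sqrt{nH}/Q^2)$. There are at most $Qq\sqrt H$ clients, so the total is $O(H)$.
- At most one type uses rule (c). It costs at most $q\sqrt H\cdot2\sqrt H/n=2n^3H$.

Rule (d) is used only by live types whose target is not heavy. The whole network has at most $q\cdot J/q^2$ of these, and each costs $q\sqrt H\cdot O(\sqrt{mH})$. Their total is $O(\sqrt n\,JH)$. This proves the bound at horizon $H$.

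At round $H+s$, every agent sees the first $s$ rounds of the remote agents and pulls its best arm according to these samples. If $\mu\in\mathcal M_\Delta$, a mistake requires an estimation error of at least $\Delta/2$, which has probability at most $2Ke^{-ns/2}$. Summing over agents and $s\ge1$ adds $o(1)$. ∎

### 5.4 Low Regret Requires a Winning Strategy

Define a prior as follows. Draw a uniformly random scenario, with secret $z$. Extend its record to an assignment $v$ passing all tests for $z$, and set the remaining auxiliary bits to zero. Draw independent uniform signs $\xi^{z'}$ for all targets. Put
$$\mu^{\text{outside arm}}=1,\qquad \mu^{z'}=\tfrac12+\xi^{z'}\Delta,\qquad \mu^{(u,1-v_u)}=\tfrac12,\qquad \mu^{(u,v_u)}=\tfrac12+(Q^{10}+1)\Delta. \tag{7}$$
This prior is supported on $\mathcal M_\Delta$ and can be sampled in polynomial time.

**Lemma 6.** *If $\varphi\notin\mathcal L$, every protocol has $\mathbb E R(H;\mu)\ge n^4JH/100$ under the prior (7).*

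*Proof.* Fix a module, and let $\rho$ be the expected total regret of its agents. We assume $\rho<qH/100$ and derive a contradiction. A reader or helper pays at least $1/4$ whenever it does not pull $\star$.

*Step 1: light sampling usually reveals nothing.* This step resembles lower-bound arguments for noisy queries [24]. Let $\nu_0=H/Q^{24}$, and index each reader's rail rewards by pull number. For a bit $u$ of $W_3$ or $W_4$, consider the first $\nu_0$ rail rewards of its two readers. By (1) and Pinsker's inequality, their laws for $v_u=0$ and $v_u=1$ satisfy
$$\mathrm{TV}^2\le\tfrac{16}3\,\nu_0\,(Q^{10}+1)^2\Delta^2\le Q^{-4}.$$
We may therefore generate them as follows. The bit is *flagged* with probability $Q^{-2}$, independently of everything else. If it is not flagged, these $2\nu_0$ rewards are generated without using $v_u$.

Call a share *clean* if none of its $q$ bits is flagged. Shares fail to be clean independently, each with probability at most $1/Q$. Hence, except with probability $Q^{\tau-19}Q^{-\tau}\le Q^{-10}$, every key has a clean share.

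Let $\mathcal U$ collect the seed, the signs, the flags and independent uniform variables used to generate all rewards. It is independent of the scenario, and together they determine the run.

*Step 2: the readers rarely open matching keys.* Call a key *opened* if some reader attached to it pulls its rail more than $\nu_0$ times. Let $\mathcal O_1\subseteq\mathcal A$ and $\mathcal O_2\subseteq\mathcal B$ index the opened keys. Each costs at least $\nu_0/4$, so their expected number is at most $4\rho/\nu_0\le Q^{25}$. It exceeds $Q^{35}$ with probability at most $Q^{-10}$.

Fix $\mathcal U$ and the shares. By the choice of edges, $\mathcal O_1$ is then a function of $x$ alone and $\mathcal O_2$ is a function of $y$ alone. For $i_1,i_2\le Q^{35}$, answering with the $i_1$th element of $\mathcal O_1$ and the $i_2$th element of $\mathcal O_2$ (arbitrarily if absent) is a strategy in the game. By Lemma 3, some such strategy wins with probability at most $Q^{70}\theta^r\le Q^{-10}$.

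Consequently, the event
$$\mathcal S=\{\text{every key has a clean share, and }\pi(\mathcal O_2)\cap\mathcal O_1=\emptyset\}$$
has probability at least $1-3Q^{-10}$.

*Step 3: on $\mathcal S$, the helpers know nothing about $z$.* Let $h$ be the list of all actions and rewards of the module's readers. Given $(\mathcal U,\omega)$, it is a function of the shares. Changing a clean share of an unopened key alters no reward that a reader observed, so by induction on time it leaves $h$ unchanged. The event $\mathcal S$ is determined by $(\mathcal U,\omega,h)$.

Condition on a value of this triple in $\mathcal S$, and fix one clean share of each key. The secret and the shares are uniform over the values compatible with $h$. For $w\in\mathcal Z$, consider the map that adds $w$

- to the secret,
- to the chosen share of each $a\notin\mathcal O_1$, and
- to the chosen share of each $b$ with $\pi(b)\in\mathcal O_1$.

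All altered keys are unopened, so this is a bijection of the compatible values. In each ciphertext (6), exactly two terms change by $w$, so $\chi$ is preserved. Therefore $z$ is uniform given $(\mathcal U,\omega,h,\chi)$.

These data determine every action of the module's helpers, whose expected total number of target pulls is at most $4\rho$. Hence the expected number of their pulls of the secret target is at most
$$\frac{4\rho}q+3Q^{-10}\cdot Q^5H\le H.$$

*Step 4: the clients are short of samples.* Let $\alpha$ be the restriction of $v$ to the module's test for $z$, and consider the $B$ cells of type $(z,\alpha)$. Their guards hold high rails and pay at least $Q^{10}\Delta$ per pull of $z$. On average over these cells, the expected number of such pulls is at most
$$\frac{\rho}{BQ^{10}\Delta}=\frac{16\rho}q\le H.$$
The only pulls of $z$ visible to a client are those of the helpers, the guards of its cell, the single sensor of $z$, and the client itself. On average over the clients of this type, their expected number is thus at most $4H$.

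All rails of these clients have mean $1/2$. Apply Lemma 2 with $\epsilon=\Delta$, conditionally on the scenario and all signs other than $\xi^z$. Since $11\Delta^2\cdot4H<1/4$, summing over the $q\sqrt H$ clients gives
$$\rho\ge q\sqrt H\cdot\frac{\Delta H}4=\frac{qH}{64},$$
a contradiction. Summing over the $J$ modules proves the lemma. ∎

### 5.5 Complexity of the Optimal Regret

**Theorem 2.** *There are rational constants $c,c'>0$ for which the following promise problem is NEXP-complete under polynomial-time reductions. Given a strongly connected network with $m\le c'\log_2N$, a horizon $T$ in unary and an integer $\beta\ge1$, decide whether*
$$R^\star(\mathcal N,T)\le\beta\qquad\text{or}\qquad R^\star(\mathcal N,T)\ge N^c\beta.$$
*The problem remains NEXP-hard if $R^\star$ is replaced by the infinite-horizon value $\inf_{\mathrm{protocols}}\sup_{\mu\in\mathcal M_\Delta}\sup_TR(T;\mu)$, with $1/\Delta$ given in unary.*

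*Proof.* Take the network of Section 5.2, with $T=H$ and $\beta=\lceil n^{7/2}\rceil JH$. If $\varphi\in\mathcal L$, both values are at most $\beta$ by Lemma 5. Otherwise both are at least $\sqrt n\,\beta/200$ by Lemma 6. Since $N\le n^{O(1)}$, this is at least $N^c\beta$ for a suitable $c$.

For membership, fix a constant $0<\zeta<(2^c-1)/4$. Changing every mean by at most $\epsilon$ changes the law of a run by at most $NT\epsilon$ in total variation, and each gap by at most $2\epsilon$. The regret of any protocol thus changes by at most $3(NT)^2\epsilon$. So a grid of exponentially many mean vectors determines the worst-case regret within $\zeta$.

A deterministic protocol is a table of exponential size, indexed by the agent, the round and the visible reward bits. A general protocol is a distribution over such tables. By Hoeffding's inequality and a union bound, some uniform mixture of polynomially many tables matches its regret within $\zeta$ at every grid point.

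The verifier guesses such a mixture and computes its regret at each grid point by enumerating the $2^{NT}$ reward sequences. It accepts if all values are at most $\beta+2\zeta$. Some guess is accepted when $R^\star\le\beta$. Any accepted guess has worst-case regret at most $\beta+3\zeta<N^c\beta$. ∎

Call $\Phi(\mathcal N,T)$ an *explicit formula* if it is the maximum, or the minimum, over strings of polynomial length, of a rational quantity computable in time polynomial in $N+K+T$. This covers $\Psi$, every efficiently computable quantity, and parameters such as independence and clique-cover numbers. Call a family of protocols *efficient* if its actions are computed from the seed and the visible rewards by circuits of size polynomial in $N+K+T$. The circuits may be designed separately for each network, with unlimited effort.

**Corollary 1.**

1. *No explicit formula satisfies $N^{-c/3}\Phi\le R^\star\le N^{c/3}\Phi$ on all sufficiently large strongly connected networks with $m\le c'\log_2N$.*
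2. *Efficient protocols with worst-case regret $O(N^{c/3})R^\star$ exist for all networks and horizons if and only if $\mathrm{NEXP}\subseteq\mathrm{P/poly}$.*

*Proof.* For item 1, the reduction would give $\Phi\le N^{c/3}\beta$ when $\varphi\in\mathcal L$, and $\Phi\ge N^{2c/3}\beta$ otherwise. This puts $\mathcal L$ in NP if $\Phi$ is a minimum, and in coNP if it is a maximum. The second case implies $\mathrm{NP}\subseteq\mathrm{coNP}$ and hence $\mathrm{NP}=\mathrm{coNP}$. Both cases contradict $\mathrm{NP}\ne\mathrm{NEXP}$.

For item 2, we use two results of Impagliazzo, Kabanets and Wigderson [25]. First, $\mathrm{NEXP}=\mathrm{MA}$ if and only if $\mathrm{NEXP}\subseteq\mathrm{P/poly}$. Second, in the form given in [26], this inclusion implies that every NEXP verifier that accepts some witness also accepts the truth table of a polynomial-size circuit.

Suppose the protocols exist. Merlin sends circuits for the network built from $\varphi$. Arthur simulates them polynomially many times under the prior (7) and estimates their regret within an additive constant. If $\varphi\in\mathcal L$, some circuits have regret $O(N^{c/3})\beta\le N^c\beta/2$. Otherwise all circuits have regret at least $N^c\beta$ by Lemma 6. Hence $\mathrm{NEXP}=\mathrm{MA}$.

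Conversely, suppose $\mathrm{NEXP}\subseteq\mathrm{P/poly}$, and apply the second result to the verifier of Theorem 2 with $\beta=\lceil R^\star\rceil$. This verifier needs no bound on $m$. We obtain an efficient protocol with regret $R^\star+O(1)$. This is $O(R^\star)$, because the first round of any agent with two or more arms already forces $R^\star\ge1/2$. ∎

**Remark 2.** For $m=O(\log N)$ and $T\le N^{O(1)}$, Theorem 1 gives an explicit formula within polylogarithmic factors when links are bidirectional or access is homogeneous. In this regime the obstruction therefore arises only from the combination of the two constraints.

**Remark 3.** On our networks, the optimal regret over $\mathcal M_\Delta$ stays bounded as $T\to\infty$. Theorem 2 thus concerns the horizon-independent cost that the network constant of [11] is meant to capture. It makes no claim about the coefficient of $\log T$ or $\sqrt T$ for a fixed network. The exponent $c$ is small and has not been optimized.

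## 6 Conclusions and Future Work

We studied how arm-access constraints and directed communication jointly determine the optimal regret of cooperative bandits. With either constraint alone and small local arm sets, the effective generation mass characterizes the minimax regret, and a simple elimination rule attains it. With both, deciding which arms to explore for others is as hard as playing a two-prover game. No explicit formula then approximates the optimum, and efficient protocols are polynomially suboptimal unless $\mathrm{NEXP}\subseteq\mathrm{P/poly}$. Open directions include hardness with a constant number of arms per agent, the sharp dependence on $m$ and $\kappa$ in Theorem 1, and attaining $\Psi$ with consensus-sized messages.
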